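# Exact approximation factors of sum of squares cones in algebras for univariate norm constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A univariate matrix polynomial is positive semidefinite on the real line exactly when it is a sum of squares for the product $UV^\top$. We determine how far this extends, in the algebraic framework of Papp, Collado and Alizadeh, to constraints $\|\bar p(t)\|\le p_0(t)$ for a norm on $\mathbb R^m$. The *factor* of an algebra in degree $2d$ is the least $\kappa$ such that $(\kappa p_0,\bar p)$ is a sum of squares whenever the constraint holds on $\mathbb R$. For $d>m(m+1)/2$, the smallest factor among all finite dimensional algebras whose squares lie in the cone of the norm is exactly the Banach–Mazur distance from the norm to Euclidean space. Fixed scalar weights and multipliers do not lower it, at any fixed degree of the squares. For the $\ell_1$ norm with $m\ge2$, the best factor is $\sqrt m$ once $d\ge m$, while the factor of the standard model increases to exactly $2\sqrt{m-1}$ as $d\to\infty$. The lower bounds come from degenerating polynomials to trees, and the upper bounds from Clifford matrices and free operators.

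## 1 Introduction

Nesterov [7] showed that the sums of squares (SOS) of functions from a finite dimensional space form a linear image of a positive semidefinite cone. Papp, Collado and Alizadeh [10] extended this to squares under an arbitrary bilinear product; see also [9]. A constraint $p(t)\in K$ can then be modeled by asking that $p$ be SOS for a product whose squares lie in $K$. When $K$ is the positive semidefinite cone and $p$ is univariate, Youla's theorem [15] shows that a suitable product loses nothing [10, Corollary 8]. Since the product can be chosen freely, one may hope for the same with other cones. Two constraints illustrate the question.

1. (Sums of absolute values.) The usual model of $\sum_{i=1}^m|p_i(t)|\le p_0(t)$ asks for polynomials $q_i\ge|p_i|$ with $\sum_iq_i\le p_0$. This is the SOS-L1 cone of Kapelevich, Coey and Vielma [4].

2. (Bounded curvature.) The constraint $\|\bar p(t)\|_2\le p_0(t)$, one of the motivations of [10], can be modeled by squares in the Jordan algebra of the Lorentz cone. This follows Kojima and Muramatsu [6], and gives the SOS-L2 cone of [4].

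The models need not be exact. It is noted in [4] that $(1+t^2,1-t^2,2t)$ is not in the SOS-L2 cone, and Zheng and Fantuzzi [16] show that chordal decompositions can fail for univariate polynomial matrices. These works do not bound the worst-case loss, nor the loss under the best choice of product.

In this paper we measure the loss by the factor by which $p_0$ must be multiplied. For every norm on $\mathbb R^m$ and every degree $2d$ with $d>m(m+1)/2$, the least factor over all algebras equals the Banach–Mazur distance to Euclidean space (Theorem 2). So in these degrees Youla's theorem extends to no norm cone other than the Lorentz cone, and we know exactly by how much it fails. For the first model above, the supremum of the factor over all degrees is $2\sqrt{m-1}$ when $m\ge2$, the spectral radius of the $m$-regular tree (Theorem 6). The same methods give bounds for the second model, which match for $m=2,3$. Our lower bounds concern SOS certificates in algebras, not arbitrary semidefinite representations. For instance, the first constraint is equivalent to $2^m$ scalar polynomial inequalities.

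The closest quantitative results that we know are the inclusion constants for matrix convex sets of Passer, Shalit and Solel [11]. These concern unstructured matrices, or quadratic forms in arbitrarily many variables. For the $\ell_1$ ball their constant is $\sqrt m$, so univariate polynomials are strictly worse.

We borrow several ideas. The degeneration of a rational normal curve to a tree of lines is classical, and the analogy between SOS on such varieties and chordal matrix completion is developed in [1]. Encoding a vector by free generators and recovering it with the trace is a device of Haagerup and Pisier [2]. The tree estimates are those of Kesten [5] and of Alon and Boppana [8]. The rescaling in Section 2.2 is Reznick's [12].

## 2 A Lower Bound for All Algebras

Let $E=(\mathbb R^m,\|\cdot\|)$ be a normed space with dual norm $\|\cdot\|_*$, and let
$$K=\{(z_0,\bar z)\in\mathbb R\times E \mid \|\bar z\|\le z_0\}.$$
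An *algebra* is a finite dimensional real space $A$ with a bilinear map $\diamond\colon A\times A\to\mathbb R\times E$. Let $\Sigma$ be its cone of finite sums of squares. We call the algebra *admissible* if $\Sigma\subseteq K$. A polynomial is *SOS* if it is a finite sum of terms $a(t)\diamond a(t)$ with $a\in A[t]$.

Write $z^{[\kappa]}=(\kappa z_0,\bar z)$. For $d\ge1$, let $\mathcal P_d$ be the set of polynomials of degree at most $2d$ that map $\mathbb R$ into $K$. A number $\kappa>0$ is *sufficient in degree $2d$* if $p^{[\kappa]}$ is SOS for every $p\in\mathcal P_d$. The *factor* $\kappa_d(\diamond)$ is the infimum of the sufficient numbers. It is nondecreasing in $d$, and we put $\kappa_\infty=\sup_d\kappa_d$.

Admissible algebras have a simple normal form. Symmetrizing $\diamond$ changes no square, so we assume it is commutative. The first coordinate of $a\diamond a$ is a positive semidefinite quadratic form. Suppose it vanishes at $b$. Then $s\mapsto(a+sb)\diamond(a+sb)$ takes values in $K$ and has constant first coordinate. It is therefore bounded, hence constant, and $a\diamond b=0$ for all $a$. After dividing out these vectors $b$, the space $A$ is Euclidean and
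$$a\diamond b=(\langle a,b\rangle,\lambda(a,b)),\qquad \langle y,\lambda(a,b)\rangle=\langle a,S(y)b\rangle,\qquad \|S(y)\|\le\|y\|_*. \tag{1}$$
Here $S(y)$ is a symmetric operator depending linearly on $y\in E^*$. We write $|a|$ for the Euclidean norm.

The space $A^k$, with $(a_j)\diamond(b_j)=\sum_ja_j\diamond b_j$, also satisfies (1). If an SOS polynomial has degree at most $2d$, its first coordinate shows that every squared polynomial has degree at most $d$. By [10, Theorem 1], $k=(d+1)\dim A$ squares suffice. The SOS polynomials of degree at most $2d$ thus form the cone
$$\Sigma_d=\{a\diamond a\mid a\in A^k[t],\ \deg a\le d\}.$$
This cone is closed, since the first coordinate $|a(t)|^2$ controls the coefficients of $a$.

All our lower bounds rest on the next lemma, which converts polynomials into partial matrices supported on a tree.

**Lemma 1.** *Let $\diamond$ be admissible and let $\kappa$ be sufficient in degree $2d$. Consider a tree with at least two and at most $d+1$ vertices. Let vectors $z_v,z_{uv}\in\mathbb R\times E$ be attached to its vertices and edges so that, for every edge $uv$,*
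$$\alpha^2z_u+2\alpha\beta z_{uv}+\beta^2z_v\in K\qquad\forall\,\alpha,\beta\in\mathbb R. \tag{2}$$
*Then for some $k$ there are $a_v\in A^k$ such that $a_v\diamond a_v=z_v^{[\kappa]}$ for every vertex and $a_u\diamond a_v=z_{uv}^{[\kappa]}$ for every edge.*

*Proof.* Decreasing $d$, we may assume that there are exactly $d+1$ vertices. Choose a root, let $h(v)$ be the depth of $v$, and label the vertices by distinct positive integers $n_v$. For small $\varepsilon>0$ define nodes by
$$t_{\mathrm{root}}=0,\qquad t_v=t_{\mathrm{parent}(v)}+n_v\varepsilon^{2h(v)-1}.$$
If $u\ne w$ and their deepest common ancestor has depth $j$, then $t_u-t_w=c\,\varepsilon^{2j+1}(1+O(\varepsilon))$ for a nonzero integer $c$. In particular the nodes are distinct. Moreover, since $h(u)+h(w)=2j+\operatorname{dist}(u,w)$,
$$D_{uw}:=\frac{t_u-t_w}{\varepsilon^{h(u)+h(w)}}=c\,\varepsilon^{1-\operatorname{dist}(u,w)}(1+O(\varepsilon)).$$

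The scaled Lagrange polynomials $f_v=\varepsilon^{h(v)}\prod_{w\ne v}(t-t_w)$ form a basis of the polynomials of degree at most $d$. With $\Pi=\prod_w(t-t_w)$ we have
$$D_{uw}f_uf_w=\Pi^2\left(\frac1{t-t_u}-\frac1{t-t_w}\right).$$
The right-hand side is additive along paths. Hence, for distinct nonadjacent $u$ and $w$,
$$f_uf_w=\sum_{xy\text{ on the path from }u\text{ to }w}\frac{D_{xy}}{D_{uw}}\,f_xf_y,\qquad \frac{D_{xy}}{D_{uw}}=O(\varepsilon). \tag{3}$$
The squares $f_v^2$ and the edge products $f_uf_v$ are linearly independent. Indeed, after division by $\Pi^2$, the double poles separate the squares, and the residues of the edge products are proportional to the independent signed incidence vectors of the edges.

Fix $\eta>0$, put $z_v'=z_v+(\eta,0)$, and consider the quadratic map
$$Z(x)=\sum_vx_v^2z_v'+2\sum_{\text{edges }uv}x_ux_vz_{uv}.$$
Let $X$ be the compact set of unit vectors supported on an edge. By (2), $Z$ maps $X$, and so a neighborhood of $X$, into the interior of $K$. A tree has no triangles, so $X$ consists precisely of the unit vectors with $x_ux_w=0$ for all distinct nonadjacent $u,w$.

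The vector $f(t)=(f_v(t))_v$ never vanishes. By (3), $|f_u(t)f_w(t)|\le C\varepsilon|f(t)|^2$ for all such pairs, with $C$ independent of $t$ and $\varepsilon$. By compactness, $f(t)/|f(t)|$ lies in the chosen neighborhood of $X$ for all $t$ once $\varepsilon$ is small. Then $p(t)=Z(f(t))$ belongs to $\mathcal P_d$.

Since $\kappa$ is sufficient, $p^{[\kappa]}=a\diamond a$ for some $a=\sum_va_vf_v$ with $a_v\in A^k$ and $k=(d+1)\dim A$. Expand the square, eliminate the nonadjacent products using (3), and compare coefficients. The coefficients of $f_v^2$ give
$$a_v\diamond a_v=(z_v')^{[\kappa]},$$
so the $a_v$ are bounded independently of $\varepsilon$. The coefficients of the edge products then give
$$a_u\diamond a_v=z_{uv}^{[\kappa]}+O(\varepsilon).$$
Pass to convergent subsequences, first as $\varepsilon\to0$ and then as $\eta\to0$. □

The Banach–Mazur distance $\Delta(E)$ from $E$ to Euclidean space is the least $\Delta$ for which some Euclidean norm satisfies $\|x\|\le|x|\le\Delta\|x\|$ for all $x$. By duality, $\Delta(E)=\Delta(E^*)$. We can now prove the main theorem.

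**Theorem 2.** *If $d>m(m+1)/2$, every admissible algebra satisfies $\kappa_d\ge\Delta(E)$. There is an admissible algebra with $\kappa_d\le\Delta(E)$ for all $d$. If $K$ is the cone $\Sigma$ of some algebra, the latter algebra can be chosen with $\Sigma=K$.*

*Proof.* Let $\kappa$ be sufficient in degree $2d$, and let $x_1,\dots,x_d$ lie in the unit ball of $E$. Apply Lemma 1 to the star with center $0$ and leaves $1,\dots,d$, with $z_v=(1,0)$ and $z_{0j}=(0,x_j)$. Condition (2) holds because $2|\alpha\beta|\le\alpha^2+\beta^2$. We obtain vectors with
$$|a_0|^2=|a_j|^2=\kappa,\qquad\langle S(y)a_0,a_j\rangle=\langle y,x_j\rangle.$$
By (1) and the Cauchy–Schwarz inequality, the quadratic form $Q(y)=\kappa|S(y)a_0|^2$ satisfies
$$\langle y,x_j\rangle^2\le Q(y)\le\kappa^2\|y\|_*^2\qquad(y\in E^*,\ j=1,\dots,d). \tag{4}$$

For $x$ in the unit ball, let $\mathcal C_x$ be the set of quadratic forms with $\langle y,x\rangle^2\le Q(y)\le\kappa^2\|y\|_*^2$ for all $y$. These are compact convex sets in a space of dimension $m(m+1)/2$, and by (4) any $d$ of them meet. By Helly's theorem they all meet. A common point satisfies $\|y\|_*^2\le Q(y)\le\kappa^2\|y\|_*^2$, so $\kappa\ge\Delta(E^*)=\Delta(E)$.

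For the second claim put $\Delta=\Delta(E)$, and choose coordinates in which $\|x\|\le|x|\le\Delta\|x\|$ for the standard Euclidean norm. Take the usual Clifford matrices: real symmetric traceless matrices $\gamma_1,\dots,\gamma_m$ of order $n=2^m$ with $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}I$. They satisfy $\|\sum_ix_i\gamma_i\|=|x|$. On $A=\mathbb R^n$ define
$$a\diamond b=(a^\top b,\ a^\top\gamma_1b,\dots,a^\top\gamma_mb).$$
Then $\|\lambda(a,a)\|\le|\lambda(a,a)|\le|a|^2$, so this algebra is admissible.

For $p\in\mathcal P_d$, the matrix $P(t)=\frac1n\left(\Delta p_0(t)I+\sum_ip_i(t)\gamma_i\right)$ is positive semidefinite for every real $t$. By Youla's theorem [10, Corollary 8], $P=\sum_ja_ja_j^\top$ for some polynomial vectors $a_j$. Therefore
$$\sum_ja_j\diamond a_j=(\operatorname{tr}P,\operatorname{tr}\gamma_1P,\dots,\operatorname{tr}\gamma_mP)=p^{[\Delta]}.$$

For the last claim, take the direct sum of this algebra with one whose cone $\Sigma$ is $K$, adding the two products. □

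### 2.1 Examples

**Example 1.** For the $\ell_q$ norm, $\Delta(E)=m^{|1/2-1/q|}$ [13]. For the spectral and nuclear norms on $r\times r$ matrices, $\Delta(E)=\sqrt r$: the upper bound comes from the Frobenius norm and the lower bound from diagonal matrices. For $d$ as in Theorem 2, these are the best factors that any admissible algebra achieves.

**Example 2.** For the $\ell_1$ norm a smaller degree suffices. Let $n=\min(m,d)$ and take $x_j=e_j$ for $j\le n$ in (4). Averaging over the vectors $y=\sum_{j\le n}\pm e_j$, which have $\|y\|_*=1$, gives
$$\kappa^2\ge\sum_{j\le n}Q(e_j)\ge n.$$
Thus $\kappa_d\ge\sqrt{\min(m,d)}$ for every admissible algebra.

### 2.2 Weighted sums of squares

One may try to evade the lower bound with a multiplier such as $(1+t^2)^N$, or by working on an interval with weighted squares of higher degree. Neither helps if the degree of the squares is chosen independently of $p$.

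**Proposition 3.** *Let $\diamond$ be admissible.*

*(a) Fix an integer $N$ and real polynomials $\sigma,w_1,\dots,w_r$ that are all positive at some point $t_0$. Suppose that for every $p\in\mathcal P_d$ we can write $\sigma p^{[\kappa]}=\sum_jw_jg_j$ with $g_j\in\Sigma_N$. Then $\kappa$ is sufficient in degree $2d$.*

*(b) Suppose that $\kappa$ is sufficient in degree $4d$. If $p$ has degree at most $2d$ and maps $[0,1]$ into $K$, then $p^{[\kappa]}=g_0+t(1-t)g_1$ with $g_0\in\Sigma_d$ and $g_1\in\Sigma_{d-1}$.*

*Proof.* (a) Apply the hypothesis to $p((t-t_0)/\delta)$ and substitute $t=t_0+\delta s$. This gives
$$\sigma(t_0+\delta s)\,p^{[\kappa]}(s)=\sum_jw_j(t_0+\delta s)\,a_j(s)\diamond a_j(s),$$
where $a_j\in A^k[s]$ has degree at most $N$ and $k=(N+1)\dim A$. For small $\delta$ the weights are bounded below by a positive constant on $0\le s\le1$. The first coordinate then bounds the $a_j$ on this interval, and hence bounds their coefficients. A subsequential limit as $\delta\to0$ shows that $p^{[\kappa]}$ is SOS.

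(b) Put $t=s^2/(1+s^2)$. The polynomial $(1+s^2)^{2d}p(t)$ in $s$ is even and belongs to $\mathcal P_{2d}$. So $(1+s^2)^{2d}p^{[\kappa]}(t)=a(s)\diamond a(s)$ with $\deg a\le2d$. Averaging over $s\mapsto-s$ replaces this square by the sum of the squares of the even and odd parts of $a$. After division by $(1+s^2)^d$, these parts are $b(t)$ and $\frac{s}{1+s^2}c(t)$, with $\deg b\le d$ and $\deg c\le d-1$. Finally, $s^2/(1+s^2)^2=t(1-t)$. □

In particular, $\kappa_\infty$ is also the supremum over all degrees of the factor for the usual weighted model on an interval.

## 3 Upper Bounds from Free Operators

We now bound the factor of a given algebra, assuming that $(1,0)\in\Sigma$. Since $\Sigma_d$ is closed, $p^{[\kappa]}\in\Sigma_d$ if and only if $L(p^{[\kappa]})\ge0$ for every linear functional $L$ that is nonnegative on $\Sigma_d$. In coordinates,
$$L(p)=L_0(p_0)+\sum_iL_i(p_i).$$
Let $H_i=(L_i(t^{j+k}))_{j,k=0}^d$ be the associated Hankel matrices. Since $(q^2,0)\in\Sigma_d$ for every real polynomial $q$ of degree at most $d$, we have $H_0\succeq0$. Adding a small multiple of $\int_0^1$ to $L_0$ and taking a limit, we may assume $H_0\succ0$. Put
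$$T_i=H_0^{-1/2}H_iH_0^{-1/2}.$$

The next lemma replaces the Clifford matrices of Theorem 2 by any orthonormal family of operators with a trace.

**Lemma 4.** *Let $\mathcal M$ be a von Neumann algebra with a tracial state $\tau$. Let $s_1,\dots,s_n\in\mathcal M$ be self-adjoint, with $\tau(s_i)=0$ and $\tau(s_is_j)=\delta_{ij}$. Let $L_0,\dots,L_n$ be linear functionals with $H_0\succ0$, and let $p_0,\dots,p_n$ be real polynomials of degree at most $2d$. If*
$$\Big\|\sum_iT_i\otimes s_i\Big\|\le\alpha\quad\text{and}\quad\Big\|\sum_ip_i(t)s_i\Big\|\le\beta p_0(t)\quad\forall\,t\in\mathbb R,$$
*then $\alpha\beta L_0(p_0)+\sum_iL_i(p_i)\ge0$.*

*Proof.* By continuity we may assume that the first inequality is strict. Define
$$W_\ell=\alpha L_0(t^\ell)1+\sum_iL_i(t^\ell)s_i,\qquad P(t)=\sum_{\ell=0}^{2d}P_\ell t^\ell=\beta p_0(t)1+\sum_ip_i(t)s_i.$$
Then $P(t)\succeq0$, and the quantity to be bounded equals $\sum_\ell\tau(W_\ell P_\ell)$.

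The block Hankel matrix $\mathbf W=(W_{j+k})_{j,k=0}^d=\alpha H_0\otimes1+\sum_iH_i\otimes s_i$ is positive and invertible in $M_{d+1}(\mathcal M)$. Set $W_{2d+1}=0$, $\mathbf W'=(W_{j+k+1})_{j,k=0}^d$, and
$$J=\mathbf W^{-1/2}\mathbf W'\mathbf W^{-1/2}.$$
The operator $J$ is self-adjoint. Let $V_k$ be the $k$th block column of $\mathbf W^{1/2}$. For $k<d$, column $k$ of $\mathbf W'$ is column $k+1$ of $\mathbf W$, so $JV_k=V_{k+1}$. Consequently
$$W_{j+k}=V_j^*V_k=V_0^*J^{j+k}V_0\qquad(0\le j,k\le d).$$

By the spectral theorem, $J$ is a norm limit of finite sums $\sum_rt_rF_r$, where the $t_r$ are real and the $F_r\in M_{d+1}(\mathcal M)$ are orthogonal projections summing to the identity. Hence $\sum_\ell\tau(W_\ell P_\ell)$ is a limit of sums
$$\sum_r\tau\big(V_0^*F_rV_0\,P(t_r)\big).$$
Each term is the trace of a product of two positive elements of $\mathcal M$, and is therefore nonnegative. □

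We first use Voiculescu's semicircular family $s_i=\ell_i+\ell_i^*$. Here the $\ell_i$ are the creation operators on the full Fock space over $\mathbb C^n$, so $\ell_i^*\ell_j=\delta_{ij}$. The vacuum state is a trace on the von Neumann algebra generated by the $s_i$, with $\tau(s_i)=0$ and $\tau(s_is_j)=\delta_{ij}$ [14]. Since $(\sum_iT_i\otimes\ell_i)^*(\sum_iT_i\otimes\ell_i)=\sum_iT_i^2\otimes1$, we have
$$\Big\|\sum_iT_i\otimes s_i\Big\|\le2\Big\|\sum_iT_i^2\Big\|^{1/2},\qquad\Big\|\sum_ix_is_i\Big\|\le2|x|. \tag{5}$$

**Theorem 5.** *Every algebra with $\Sigma=K$ satisfies $\kappa_d\le4\sqrt{\min(m,2d+1)}$.*

*Proof.* Let $p\in\mathcal P_d$; the case $\bar p=0$ is trivial. The coefficients of $\bar p$ span a subspace $F\subseteq E$ of dimension $n\le\min(m,2d+1)$. By John's theorem [3], $F$ has Euclidean coordinates with $|x|\le\|x\|$, and there are vectors $x^{(r)}\in F$ and weights $c_r>0$ such that
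$$\|x^{(r)}\|=1,\qquad\sum_rc_rx^{(r)}x^{(r)\top}=I,\qquad\sum_rc_r=n.$$

Let $L$ be nonnegative on $\Sigma_d$, and express its restriction to $(\mathbb R\times F)$-valued polynomials in these coordinates. If $\|x\|\le1$, then $(1,\pm x)\in\Sigma$. So $q^2\cdot(1,\pm x)\in\Sigma_d$ for every real polynomial $q$ of degree at most $d$, and therefore
$$\Big\|\sum_ix_iT_i\Big\|\le1. \tag{6}$$
It follows that
$$\sum_iT_i^2=\sum_rc_r\Big(\sum_ix_i^{(r)}T_i\Big)^2\preceq nI.$$
By (5), Lemma 4 applies with $\alpha=2\sqrt n$ and $\beta=2$. Thus $L(p^{[4\sqrt n]})\ge0$, and $p^{[4\sqrt n]}$ is SOS. Adding a nonnegative multiple of $(p_0,0)\in\Sigma_d$ completes the proof. □

Together with Example 2, this shows that every algebra whose cone $\Sigma$ is the $\ell_1$ cone has factor of order $\sqrt{\min(m,d)}$, with absolute constants.

## 4 Application to the $\ell_1$ and Lorentz Cones

The first model of Section 1 belongs to the *sign algebra* $A=(\mathbb R^2)^m$. For $a=(a_i^+,a_i^-)_{i=1}^m$ its square is
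$$a\diamond a=\Big(|a|^2,\ \big((a_i^+)^2-(a_i^-)^2\big)_{i=1}^m\Big).$$
Its cone $\Sigma$ is the $\ell_1$ cone. Nonnegative univariate polynomials are sums of squares, so $p$ is SOS in this algebra exactly when there are polynomials $q_i\ge|p_i|$ with $\sum_iq_i\le p_0$.

To find its factor we need deeper trees than the star. Consider the rooted tree of height $r$ in which every vertex of depth less than $r$ has $b$ children. Its adjacency matrix has the positive eigenvector and eigenvalue
$$\psi_v=b^{-h(v)/2}\sin\frac{(h(v)+1)\pi}{r+2},\qquad\mu=2\sqrt b\,\cos\frac{\pi}{r+2}. \tag{7}$$
In particular, $2\sum_{\text{edges}}\psi_u\psi_v=\mu|\psi|^2$.

**Theorem 6.** *Let $E=\ell_1^m$ with $m\ge2$.*

*(a) For every algebra with $\Sigma=K$, the number $2\sqrt{m-1}$ is sufficient in all degrees, and $\kappa_d\ge\sqrt m$ for $d\ge m$.*

*(b) Some algebra with $\Sigma=K$ has $\kappa_d=\sqrt m$ for all $d\ge m$.*

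*(c) If $r\ge1$ and $d\ge\sum_{j=1}^r(m-1)^j$, the sign algebra has*
$$\kappa_d\ge2\sqrt{m-1}\,\cos\frac\pi{r+2}.$$
*Hence $\kappa_\infty=2\sqrt{m-1}$ for the sign algebra.*

*Proof.* The lower bound in (a) is Example 2. Part (b) follows from it and Theorem 2, since $\Delta(\ell_1^m)=\sqrt m$.

For the upper bound in (a), let $G$ be the free product of $m$ groups of order two. Let $s_i$ be its generators acting on $\ell_2(G)$, with the canonical trace $\tau(X)=\langle X\delta_e,\delta_e\rangle$ on the von Neumann algebra that they generate. The $s_i$ are self-adjoint unitaries satisfying the trace conditions of Lemma 4. For $p\in\mathcal P_d$ we have $\|\sum_ip_i(t)s_i\|\le\sum_i|p_i(t)|\le p_0(t)$, so we may take $\beta=1$.

As in (6), $\|T_i\|\le1$ for each $i$. The Cayley graph of $G$ is the $m$-regular tree; root it at the identity and write $\rho=\sqrt{m-1}$. For $\xi\in\ell_2(G;\mathbb C^{d+1})$, summing over edges with parent $u$ and child $v$ gives
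$$\Big|\Big\langle\sum_i(T_i\otimes s_i)\xi,\xi\Big\rangle\Big|\le2\sum_{uv}|\xi_u||\xi_v|\le\sum_{uv}\Big(\frac{|\xi_u|^2}{\rho}+\rho|\xi_v|^2\Big)\le2\rho|\xi|^2.$$
In the last step, the root has coefficient $m/\rho\le2\rho$ and every other vertex has coefficient $2\rho$. Lemma 4 with $\alpha=2\rho$ proves the upper bound.

For (c), use the tree of (7) with $b=m-1$. It has at most $d+1$ vertices and maximum degree at most $m$. Color its edges by $i(uv)\in\{1,\dots,m\}$ so that adjacent edges have different colors, and put
$$z_v=(\psi_v^2,0),\qquad z_{uv}=(0,\psi_u\psi_ve_{i(uv)}).$$
These vectors satisfy (2). Let $\kappa$ be sufficient in degree $2d$, and take $a_v$ from Lemma 1. Let $a_{v,i}$ be the component of $a_v$ in the $i$th summand of $A^k=(\mathbb R^{2k})^m$. Then $\sum_i|a_{v,i}|^2=\kappa\psi_v^2$. On an edge of color $i$,
$$\psi_u\psi_v=\langle a_{u,i}^+,a_{v,i}^+\rangle-\langle a_{u,i}^-,a_{v,i}^-\rangle\le\tfrac12\big(|a_{u,i}|^2+|a_{v,i}|^2\big).$$
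Each pair $(v,i)$ occurs for at most one edge. Summing over the edges gives $\mu|\psi|^2\le\kappa|\psi|^2$. □

The result can be stated without reference to algebras.

**Corollary 7.** *Let $m\ge2$, and let $p_0,\dots,p_m$ be real polynomials with $\sum_{i=1}^m|p_i|\le p_0$ on $\mathbb R$. Then there are polynomials $q_i$ such that, on $\mathbb R$,*
$$q_i\ge|p_i|\quad(i=1,\dots,m),\qquad\sum_{i=1}^mq_i\le2\sqrt{m-1}\;p_0.$$
*For no $m\ge2$ can the constant be decreased.*

*Proof.* Apply parts (a) and (c) of Theorem 6 to the sign algebra. □

We close with the second model of Section 1. Its Jordan algebra is $A=\mathbb R^{m+1}$, with $(a_0,\bar a)\diamond(b_0,\bar b)=(a_0b_0+\bar a^\top\bar b,\ a_0\bar b+b_0\bar a)$.

**Proposition 8.** *For this algebra and $E=\ell_2^m$, we have $\kappa_\infty=\sqrt2$ if $m=2$, and*
$$\sqrt{5-\frac4{m-1}}\le\kappa_\infty\le\min(\sqrt m,4)\qquad(m\ge3).$$
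*In particular, $\kappa_\infty=\sqrt3$ if $m=3$.*

*Proof.* Let $L$ be nonnegative on $\Sigma_d$. Evaluate it on the square of the polynomial whose components have coefficient vectors $H_0^{-1/2}\xi$ and $-H_0^{-1/2}T_i\xi$, $i=1,\dots,m$. This gives $|\xi|^2-\sum_i|T_i\xi|^2\ge0$, that is, $\sum_iT_i^2\preceq I$. Lemma 4 and (5) give the bound $4$. Using instead the Clifford matrices and the normalized trace, we have $\beta=1$ and
$$\Big\|\sum_iT_i\otimes\gamma_i\Big\|\le\Big\|\sum_iT_i^2\Big\|^{1/2}\Big\|\sum_i\gamma_i^2\Big\|^{1/2}\le\sqrt m.$$
This gives the bound $\sqrt m$.

For the lower bound, take a tree of maximum degree at most $m-1$, with positive eigenvector $\psi$ and eigenvalue $\mu$. Color its edges properly with $1,\dots,m-1$, and put
$$z_v=\psi_v^2\,(1,(-1)^{h(v)}e_m),\qquad z_{uv}=(0,\psi_u\psi_ve_{i(uv)}).$$
Condition (2) follows from $(x^2-y^2)^2+(2xy)^2=(x^2+y^2)^2$. If $\kappa$ is sufficient in a large enough degree, Lemma 1 gives vectors $a_v=(b_v,c_{v,1},\dots,c_{v,m})$ with components in $\mathbb R^k$ and $|a_v|^2=\kappa\psi_v^2$.

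Put $\theta=\mu/(m-1)$ and $\rho^2=1+\theta\mu=1+(m-1)\theta^2$. The equations of Lemma 1 and the Cauchy–Schwarz inequality yield
$$\begin{aligned}
\rho^2|\psi|^2&=2\sum_v\Big\langle b_v,\ (-1)^{h(v)}c_{v,m}+\theta\sum_{u\sim v}c_{u,i(uv)}\Big\rangle\\
&\le\rho\sum_v\Big(|b_v|^2+|c_{v,m}|^2+\sum_{u\sim v}|c_{u,i(uv)}|^2\Big)\le\rho\kappa|\psi|^2.
\end{aligned}$$
Thus $\kappa^2\ge1+\mu^2/(m-1)$. For $m=2$ use a single edge, where $\mu=1$. For $m\ge3$ use (7) with $b=m-2$ and let $r\to\infty$. □

For an arbitrary norm, the Jordan algebra of a Euclidean norm attaining $\Delta(E)$ is admissible and has factor at most $4\Delta(E)$. The bound of Theorem 2 is therefore reached within a factor of four by an algebra of dimension $m+1$.

## 5 Conclusion

For norm constraints on univariate polynomials of sufficiently large degree, the best approximation available from sums of squares in algebras is given exactly by the Banach–Mazur distance. Several questions remain open. The optimal algebra of Theorem 2 has exponential dimension, and we do not know the best factor attainable in dimension polynomial in $m$. For $m\ge2$, the largest value of $\kappa_\infty$ over all norms on $\mathbb R^m$ and all algebras with $\Sigma=K$ lies between $2\sqrt{m-1}$ and $4\sqrt m$, and we have not determined it. The factor of the Jordan algebra also remains undetermined for $m\ge4$.
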